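# Planar Weber Problems with Block Norms and Barriers of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weber problem with barriers asks for a point in the plane which minimizes the weighted sum of shortest-path distances to $M\ge 2$ existing facilities. For a block norm with $\delta$ fundamental directions and convex polyhedral barriers with $P$ extreme points, Hamacher and Klamroth constructed $O(\delta^2(M+P)^2)$ points which include an optimal location for every choice of weights.

We show that neither the convexity nor the complexity of the barriers matters. For every block norm and every closed feasible region with at most $N$ bounded barriers in which the facilities can reach each other, $\frac12\delta(\delta-2)(M+N-1)^2$ points suffice. For polygonal regions these points are constructed explicitly.

For all $M\ge 8$, $N\ge0$ and even $\delta\ge4$, this bound is optimal up to an absolute constant factor, in the worst case over regions and block norms. Symmetry is necessary: for every nonsymmetric polyhedral gauge there is an instance with two facilities for which no finite set suffices.

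## 1 Introduction

A continuous location problem becomes a discrete one as soon as a *finite dominating set* is known, that is, a finite set which contains an optimal location whatever the weights of the existing facilities are. For problems with barriers, the size of the known sets depends on the geometry of the barriers. This is a real drawback, since a single lake may have a shoreline with thousands of vertices and bays. In this paper we show that under block norms the size can be bounded using only the number of barriers.

Without barriers, Durier and Michelot 1985 [7] and Ward and Wendell 1985 [16] obtained a dominating set from the lines through the existing facilities in the fundamental directions. For the Manhattan metric, Larson and Sadiq 1983 [15] treated polygonal barriers, and Batta, Ghose and Palekar 1989 [1] treated more general shapes. Their grids use the horizontal and vertical tangents of the barriers, of which one nonconvex barrier can have arbitrarily many. Hamacher and Klamroth 2000 [10, Theorem 1] proved that for any block norm and convex polyhedral barriers, a grid with $O(\delta^2(M+P)^2)$ points is dominating; see also Klamroth 2002 [13].

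Later work simplified the barriers. Dearing and Segars 2002 [5] modified them to obtain equivalent rectilinear problems. Dearing, Klamroth and Segars 2005 [4] did so for block norms and barriers which are convex in a generalized sense, and split the problem into polynomially many convex ones. Kusakari and Nishizeki 2003 [14] gave an output-sensitive algorithm for the Manhattan metric and rectangular barriers. For rectilinear shortest paths, Chen and Wang 2012 [2] replace each convex barrier by at most four of its vertices. Thus it is known that most vertices of a *convex* barrier can be ignored. To our knowledge, neither a bound independent of the shape of *arbitrary* barriers nor a matching lower bound has been given.

We prove that the worst-case size of a smallest dominating set is

$$\Theta\big(\delta^2(M+N)^2\big)\qquad (M\ge 8).$$

The upper bound holds for all $M\ge2$ and requires no regularity of the barriers. For polygons, the construction keeps at most $2(M+N-1)$ grid segments for each pair of opposite fundamental directions.

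Several ideas behind the construction have precedents. Chepoi and Dragan 1994 [3] and Fekete, Mitchell and Beurer 2005 [8] find rectilinear medians in simple polygons by means of trees of parallel cuts. Pruning the dual graph of a decomposition until few branch nodes remain is the idea of the corridor structure of Kapoor, Maheshwari and Mitchell 1997 [12]. Our result may also be read as a planar counterpart of the node optimality theorem of Hakimi 1964 [9]. The new step is to show that the pruning can be done separately in each direction, and that the intersections of the surviving segments are dominating.

Section 2 introduces the problem and reduces it to polygonal regions. Section 3 derives local bounds for the distances. The dominating set is constructed in Section 4, and the lower bound is proved in Section 5. Nonsymmetric gauges are discussed in the conclusion. In the classification of Hamacher and Nickel 1998 [11], our problem is $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$.

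## 2 Location problems with block norms and arbitrary barriers

A *block norm* $\gamma$ is a norm on $\mathbb R^2$ whose unit ball is a polygon. Its $\delta=2k\geq4$ vertices $\pm d_1,\dots,\pm d_k$ are the *fundamental directions*. The dual unit ball is a centrally symmetric $2k$-gon and hence a Minkowski sum of $k$ segments. Taking support functions gives the well-known representation

$$\gamma(v)=\sum_{i=1}^k|\ell_i(v)| \tag{1}$$

with pairwise independent linear forms $\ell_i$ satisfying $\ell_i(d_i)=0$.

The *feasible region* is a closed set $F\subseteq\mathbb R^2$, and the *barriers* are the connected components of $\mathbb R^2\setminus F$. We assume that at most $N$ barriers are bounded. A *permitted path* is a rectifiable curve in $F$. The distance $\gamma_{\mathcal B}(X,Y)$ is the infimum of the $\gamma$-lengths of the permitted paths from $X$ to $Y$.

We use the following standard consequence of the Arzelà–Ascoli theorem. It shows in particular that finite distances are attained.

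**(C)** A sequence of paths of bounded length in a bounded set has, after reparametrization, a uniformly convergent subsequence. In every norm, the length of the limit is at most the lower limit of the lengths along this subsequence.

Let $Ex_1,\dots,Ex_M\in F$, $M\ge2$, be existing facilities at finite distance from each other. A point at finite distance from them is called *accessible*. For weights $w\in\mathbb R^M_{>0}$ we minimize, over the accessible points,

$$f_w(X)=\langle w,\Gamma(X)\rangle,\qquad\text{where}\quad \Gamma(X)=\big(\gamma_{\mathcal B}(X,Ex_m)\big)_{m=1}^M .$$

A finite set $D$ of accessible points is *dominating* if

$$\min_{Y\in D}f_w(Y)\le f_w(X)\quad\text{for all accessible }X\text{ and all }w\in\mathbb R^M_{>0}. \tag{2}$$

Both sides are continuous in $w$. It therefore suffices to verify (2) for a dense set of positive weights, and (2) then holds for all $w\ge0$.

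A *polygonal region with $h$ holes* is a compact connected region bounded by $h+1$ pairwise disjoint simple closed polygons. Near each of its points $X$, such a region coincides with $X+T_X$. Here the cone $T_X$ is the plane or a closed sector with angle in $(0,2\pi)$. In particular, $\Gamma$ is continuous on a polygonal region.

**Lemma 1** *Any two distinct points of a polygonal region $F$ are joined by a $\gamma$-shortest permitted path with the following properties.*

*(a) If the segment between two points of the path lies in $F$, then the subpath between them is this segment.*

*(b) The path is simple and piecewise linear. At each breakpoint $Z$, the open angle smaller than $\pi$ between its two segments contains a vector which is not in $T_Z$.*

**Proof:** By (C), among the $\gamma$-shortest paths there is one of least Euclidean length. Replacing a subpath by the segment between its ends does not increase the $\gamma$-length. It decreases the Euclidean length unless the subpath is that segment. This proves (a) and excludes loops.

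Every point $Z\in F$ is joined by a segment in $F$ to all nearby points of $F$. By (a), the path therefore consists locally of at most two segments, and by compactness it is piecewise linear. If the open angle at a breakpoint $Z$ were contained in $T_Z$, two points shortly before and after $Z$ would violate (a). □

We call such a path *taut*. The next lemma transfers bounds between polygonal and arbitrary regions.

**Lemma 2** *For every instance there are polygonal regions $F_1,F_2,\dots$, each containing the existing facilities and having at most $N$ holes, with the following property. If every $F_n$ has a dominating set of at most $s$ points, then so does $F$.*

**Proof:** Let $R$ be the largest distance between two existing facilities. Call $X$ *near* if $\gamma_{\mathcal B}(X,Ex_m)\le2R$ for all $m$. An accessible point which is not near has distance more than $R$ from every facility, so it is worse than the near point $Ex_1$. Hence (2) need only be checked for near points.

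Choose a closed square $Q$ containing all shortest paths from near points to facilities, and put $K=F\cap Q$. Each bounded component of $\mathbb R^2\setminus K$ is a bounded barrier. Choose a point $b_j$ in each of these at most $N$ components.

Cover $K$ by the interiors of finitely many closed axis-parallel squares of diameter less than $1/n$, each meeting $K$, such that no two sides are collinear. Let $K_n$ be their union. Its components are polygonal regions. Take the component containing the facilities and fill every hole which contains no $b_j$. The result is $F_n$. It has at most $N$ holes and contains all the shortest paths mentioned above. The regions $F_n$ are uniformly bounded.

We claim that every accumulation point of a sequence $X_n\in F_n$ lies in $K$. Let $Z\notin K$. Join $Z$ by a path in $\mathbb R^2\setminus K$ to some $b_j$ or to a point at Euclidean distance more than $1$ from $Q$. For large $n$, this path and a fixed small disc about $Z$ miss $K_n$. They then lie in an unfilled hole or in the exterior of $F_n$. This proves the claim.

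Let $\{Y_{n,1},\dots,Y_{n,s}\}$, with repetitions allowed, be dominating for $F_n$. After passing to a subsequence, $Y_{n,j}\to Y_j$ for every $j$. Let $D$ consist of the accessible points among the $Y_j$.

Fix $w>0$ and a near point $X$, and let $f^n_w$ be the objective function in $F_n$. For some $j$ and infinitely many $n$,

$$f^n_w(Y_{n,j})\le f^n_w(X)\le f_w(X).$$

Apply (C) to the $M$ shortest paths in $F_n$ from $Y_{n,j}$ to the facilities. By the claim, the limit paths lie in $F$. Thus $Y_j\in D$ and $f_w(Y_j)\le f_w(X)$. □

## 3 Local bounds for barrier distances

Let $T$ be the plane or a closed sector with angle in $(0,2\pi)$. The *$i$-classes* of $T$ are the connected components of the three sets

$$\{v\in T:\ell_i(v)>0\},\qquad \{v\in T:\ell_i(v)<0\},\qquad \{v\in T\setminus\{0\}:\ell_i(v)=0\}.$$

Each class is a ray or a connected cone in an open halfplane, and is therefore convex. For $u,v\in T\setminus\{0\}$ let $\sigma_i(u,v)=-1$ if $u$ and $v$ share an $i$-class, and $\sigma_i(u,v)=1$ otherwise. Define

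$$\varphi_u(v)=\sum_{i=1}^k\sigma_i(u,v)\,|\ell_i(v)|,\qquad \varphi_u(0)=0 .$$

By (1), $|\varphi_u(v)|\le\gamma(v)$, and

$$\varphi_u(v)=-\gamma(v)\quad\text{if $u$ and $v$ share an $i$-class whenever }\ell_i(v)\ne0. \tag{3}$$

The function $\varphi_u$ is continuous on $T$, because $\sigma_i(u,\cdot)$ is locally constant where $\ell_i\neq0$.

**Lemma 3** *Let $F$ be polygonal, let $X\neq Ex_m$ and $T=T_X$, and let $u$ be the initial direction of a taut path from $X$ to $Ex_m$. For every $v\in T$ and all sufficiently small $t>0$,*

$$\gamma_{\mathcal B}(X+tv,Ex_m)\le\gamma_{\mathcal B}(X,Ex_m)+t\varphi_u(v).$$

**Proof:** If $v=0$, or if $u$ and $v$ share no class, then $\varphi_u(v)=\gamma(v)$ and the triangle inequality applies.

Otherwise $u$ and $v$ lie in a common convex cone in $T$. Fix a small $s>0$. For small $t$, the segment from $X+tv$ to the point $X+su$ of the path lies in $F$. Hence

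$$\gamma_{\mathcal B}(X+tv,Ex_m)-\gamma_{\mathcal B}(X,Ex_m)\le\sum_{i=1}^k\big(|\ell_i(su-tv)|-|\ell_i(su)|\big).$$

The $i$-th term is at most $t|\ell_i(v)|$. If $u$ and $v$ share an $i$-class, it equals $-t|\ell_i(v)|$ for small $t$. □

The following lemma is the key step. If the initial directions meet few classes, it provides two moves whose combined effect increases no distance.

**Lemma 4** *Let $U\subset T\setminus\{0\}$ be finite and nonempty. Suppose that for all $i$ with at most one exception, $U$ meets at most two $i$-classes. Then there are $v,v'\in T$ such that*

$$\varphi_u(v)+\varphi_u(v')\le0\ \text{ for all }u\in U,\qquad \varphi_u(v)\ne0\ \text{ for some }u\in U. \tag{4}$$

**Proof:** Number the forms so that the hypothesis holds for all $i\ge2$. All nonzero vectors are normalized to have $\gamma$-norm one.

First let $T$ be a sector. Its unit vectors form an arc, which we order by angle. On this arc, the $i$-classes are the individual zeros of $\ell_i$ and the maximal subarcs without such a zero. Write $U=\{u_1<\dots<u_r\}$ and $A=[u_1,u_r]$, and put

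$$J_t=\{i:\ell_i\text{ has a zero in }[u_t,u_{t+1}]\},\qquad 1\le t<r.$$

Then $U$ meets exactly $1+|\{t:i\in J_t\}|$ of the $i$-classes. So each $i\ge2$ belongs to at most one $J_t$.

*Case a: Some $J_t$ contains all $i\ge2$.* The arc $[u_1,u_t]$ is then a single point or contains no zero of $\ell_2,\dots,\ell_k$. Let $v$ be a zero of $\ell_1$ in this arc if there is one, and let $v=u_1$ otherwise. By (3), $\varphi_u(v)=-1$ for $u=u_1,\dots,u_t$. In the same way choose $v'\in[u_{t+1},u_r]$ with $\varphi_u(v')=-1$ for the remaining $u\in U$. Since $\varphi_u\le1$ on unit vectors, (4) follows.

If Case a does not apply, no arc $[u_t,u_{t+1}]$ contains two opposite vectors, since such an arc contains a zero of every form. Consequently,

$$\text{for $i\ge2$, $\ell_i$ has at most one zero in $A$, and none among }u_2,\dots,u_{r-1}. \tag{5}$$

*Case b: Case a does not apply, and $\ell_1$ has two zeros $v<v'$ in $A$.* Then $v'=-v$. For $i\ge2$, the only zero of $\ell_i$ in $A$ lies strictly between $v$ and $v'$, and by (5) it is not in $U$. Each $u\in U$ thus shares its $i$-class with exactly one of $v$ and $v'$. This gives $\varphi_u(v)+\varphi_u(v')=0$. Moreover, $\varphi_{u_1}(v)=-1$ by (3).

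*Case c: Case a does not apply, and $\ell_1$ has at most one zero in $A$.* Now every form has at most one zero in $A$. If $u\le v\le u'$ in $A$ and $\ell_i(v)\neq0$, then $v$ shares its $i$-class with at least one of $u$ and $u'$. Hence

$$\varphi_u(v)+\varphi_{u'}(v)\le-2\sum_{i:\ \ell_i\text{ has no zero in }[u,u']}|\ell_i(v)|\ \le\ 0. \tag{6}$$

The continuous function $\varphi_{u_1}-\varphi_{u_r}$ is nonpositive at $u_1$ and nonnegative at $u_r$. Let $v\in A$ be one of its zeros, and let $v'=0$. By (6), $\varphi_{u_1}(v)=\varphi_{u_r}(v)\le0$. Classes are arcs, so moving $u$ towards $v$ cannot increase any $\sigma_i(u,v)$. Therefore $\varphi_u(v)\le0$ for all $u\in U$.

If $r=1$, then $\varphi_{u_1}(v)=-1$. Otherwise $v$ lies in some $[u_t,u_{t+1}]$. As $J_t$ misses an index, (6) gives $\varphi_{u_t}(v)+\varphi_{u_{t+1}}(v)<0$. This proves (4) for sectors.

Now let $T=\mathbb R^2$. Suppose that $\ell_i(u)=0$ for some $u\in U$ and $i\ge2$. Since $U$ meets at most one further $i$-class, it lies in a closed halfplane $H$ bounded by $\ker\ell_i$. For every $j$, two vectors of $H$ share a $j$-class of $H$ exactly if they share a $j$-class of the plane. The sector case applied to $H$ gives (4).

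It remains to treat the case where none of $\ell_2,\dots,\ell_k$ has a zero in $U$. Let $v\in U$ be a zero of $\ell_1$ if there is one, and any element of $U$ otherwise. Put $v'=-v$. If $\ell_i(v)\ne0$, then $\ell_i$ has no zero in $U$, so each $u\in U$ shares its $i$-class with exactly one of $\pm v$. Thus $\varphi_u(v)+\varphi_u(v')=0$, while $\varphi_v(v)=-1$. □

## 4 A finite dominating set for barriers of arbitrary shape

Let $F$ be a polygonal region with $h\le N$ holes. Fix $i$, and regard $d_i$ as horizontal and $\ell_i$ as height. An *$i$-chord* is a connected component of the intersection of $F$ with a horizontal line. It is a segment or a point, and it may touch $\partial F$ between its ends.

An $i$-chord is a *node* if it contains a vertex of $F$ or an existing facility. It is *marked* if it contains an existing facility. Removing the nodes from $F$ gives the usual trapezoidal decomposition. Each remaining component is a trapezoid, possibly a triangle, without its lower and upper side. It is convex and relatively open in $F$. Its lower side lies in one node and its upper side in another.

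Taking the trapezoids as edges, we obtain a connected multigraph $G_i$. Each node contributes $1$ to the Euler characteristic of $F$. Each trapezoid, consisting of one face and two nonhorizontal sides, contributes $-1$. Hence

$$|V(G_i)|-|E(G_i)|=1-h. \tag{7}$$

Delete unmarked nodes of degree one from $G_i$ as long as possible, and call the result the *core*. An $i$-chord is *essential* if it is marked or is a node of degree at least three in the core. Our candidate set is

$$\mathcal D=\{X\in F:\ \text{the $i$-chord through $X$ is essential for at least two indices }i\}.$$

It contains all existing facilities. Every essential chord passes through a vertex or a facility, so $\mathcal D$ is part of the grid which the construction of [10] would produce for $F$.

**Lemma 5** *For each $i$ there are at most $2(M+N-1)$ essential $i$-chords. Consequently,*

$$|\mathcal D|\le\tfrac12\,\delta(\delta-2)(M+N-1)^2 .$$

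**Proof:** If the core is a single node, the first claim is clear. Otherwise all its degrees are positive, and at most $M$ of them equal one. Deleting a leaf preserves (7), so the sum of $\deg(c)-2$ over the nodes $c$ of the core is $2h-2$. At most $M+2h-2$ nodes therefore have degree at least three. Adding the at most $M$ marked nodes proves the first claim.

Chords of different directions have at most one common point. Thus $|\mathcal D|\le\binom k2\cdot4(M+N-1)^2$, which is the stated bound. □

**Lemma 6** *Suppose that $X\in F$ is not an existing facility. Choose a taut path from $X$ to each facility, and let $U$ be the set of their initial directions. If $U$ meets at least three $i$-classes of $T_X$, then the $i$-chord $c$ through $X$ is essential.*

**Proof:** We may assume that $c$ contains no facility. Select three paths whose initial directions lie in different $i$-classes. By Lemma 1(a), each meets $c$ exactly in an initial segment $[X,Z]$, where $Z=X$ is possible. It then leaves $c$ upwards or downwards, and its points immediately after $Z$ lie in one trapezoid. We say that the path *enters* this trapezoid.

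We claim that two selected paths which leave $c$ to the same side enter different trapezoids. Suppose that they leave upwards, at $Z$ and $Z'$. For small $t>0$, let $Y_t$ and $Y'_t$ be their first points at height $t$ above $c$. Trapezoids are convex, so it suffices to find a point outside $F$ between $Y_t$ and $Y'_t$.

If $Z=Z'=X$, both initial directions point upwards. They lie in different $i$-classes, so the segment between them is not contained in $T_X$. Scaling gives the required point.

Otherwise we may assume that $Z$ lies strictly to the right of $X$. The initial directions differ, so $Z'$ does not. By Lemma 1(b), there is a vector $g\notin T_Z$ strictly between the leftward direction and the direction in which the first path leaves $Z$. For small $t$, the point of the ray $Z+\mathbb R_{>0}g$ at height $t$ above $c$ is outside $F$ and to the left of $Y_t$. It is to the right of $Y_t'$, because it tends to $Z$ while $Y'_t$ tends to $Z'$. This proves the claim.

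Two of the three paths leave to the same side. By the claim, $c$ cannot lie within a trapezoid, so it is a node. Paths leaving a node to opposite sides also enter different trapezoids. The three paths thus start along three different edges of $G_i$.

By Lemma 1(a), a taut path never returns to a node which it has left. Hence the selected paths trace simple paths in $G_i$ from $c$ to marked nodes. In the union of these three graph paths, every unmarked node has degree at least two and $c$ has degree at least three. No node of this union can be the first one of them to be deleted. The union therefore lies in the core, and $c$ is essential. □

**Theorem 1** *For every block norm and every polygonal region, $\mathcal D$ is a dominating set for $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$. For almost all $w\in\mathbb R^M_{>0}$ it contains every optimal location.*

**Proof:** The optimal value $z(w)=\min_{X\in F}\langle w,\Gamma(X)\rangle$ is a finite concave function of $w$, so it is differentiable almost everywhere. Fix $w>0$ at which it is differentiable. If $X$ is optimal for $w$, the nonnegative function $w'\mapsto\langle w',\Gamma(X)\rangle-z(w')$ vanishes at $w$. Hence

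$$\Gamma(X)=\nabla z(w)\quad\text{for every optimal }X. \tag{8}$$

Suppose that some optimal $X$ is not in $\mathcal D$. Then $X$ is not a facility, and its $i$-chord is essential for at most one $i$. Let $u_m$ be the initial direction of a taut path from $X$ to $Ex_m$. By Lemma 6, the set $U=\{u_1,\dots,u_M\}$ satisfies the hypothesis of Lemma 4. Let $v,v'\in T_X$ be as in (4).

Lemma 3 and the optimality of $X$ give

$$\sum_m w_m\varphi_{u_m}(v)\ge0\qquad\text{and}\qquad\sum_m w_m\varphi_{u_m}(v')\ge0 .$$

By (4), these two numbers have a nonpositive sum, so both are zero. For small $t>0$, Lemma 3 now shows that $X+tv$ is optimal. Since all weights are positive, each of the $M$ inequalities of Lemma 3 must hold with equality:

$$\Gamma(X+tv)=\Gamma(X)+t\,\big(\varphi_{u_m}(v)\big)_{m=1}^M .$$

The last vector is nonzero by (4), contradicting (8).

This proves the second assertion. It also establishes (2) for a dense set of weights, which proves the first. □

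The bound of Lemma 5 does not involve the number of vertices, so it survives the passage to the limit.

**Theorem 2** *Let $\gamma$ be a block norm with $\delta$ fundamental directions. Let $F\subseteq\mathbb R^2$ be a closed set whose complement has at most $N$ bounded components, and let $M\ge2$ existing facilities in $F$ be at finite distance from each other. Then there is a dominating set with at most*

$$\tfrac12\,\delta(\delta-2)(M+N-1)^2$$

*points.*

**Proof:** Apply Theorem 1 and Lemma 5 to the regions $F_n$ of Lemma 2. □

For the Manhattan metric the bound is $4(M+N-1)^2$. The same points serve for more general objectives.

**Corollary 1** *Let $D$ be a dominating set as in Theorem 2.*

*(a) For every nondecreasing quasiconcave function $g:\mathbb R^M_{\ge0}\to\mathbb R$, the set $D$ contains a minimizer of $g(\Gamma(X))$ over the accessible points.*

*(b) For every $p\geq1$ and $w>0$, the $p$-median objective $\sum_m w_m\min_{j\le p}\gamma_{\mathcal B}(X_j,Ex_m)$ has a minimizer with $X_1,\dots,X_p\in D$.*

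**Proof:** For accessible $X$ we have $\Gamma(X)\in\operatorname{conv}\Gamma(D)+\mathbb R^M_{\ge0}$, since otherwise a separating hyperplane would give a vector $w\ge0$ violating (2). Monotonicity and quasiconcavity yield $g(\Gamma(X))\ge\min_{Y\in D}g(\Gamma(Y))$, which is (a).

For (b), take any solution of finite value and assign each existing facility to a closest $X_j$. By (2), applied with weight zero for the facilities assigned elsewhere, each $X_j$ can be replaced by a point of $D$ without increasing the cost. □

**Corollary 2** *Let $F$ and the facilities be as in Theorem 2, let lengths be measured in an arbitrary norm, and let $0<\varepsilon\le1$. Then some set of $O((M+N)^2/\varepsilon)$ points contains a $(1+\varepsilon)$-approximate solution for every $w>0$. The implied constant is absolute.*

**Proof:** A convex subset of the unit disc is within Hausdorff distance $\varepsilon$ of a convex polygon with $O(\varepsilon^{-1/2})$ vertices (Dudley 1974 [6]). After a linear change of coordinates, the given unit ball lies between the discs of radii $1/\sqrt2$ and $1$. Approximating, symmetrizing and rescaling it yields a block norm $\gamma$ with $\delta=O(\varepsilon^{-1/2})$ and $\|\cdot\|\le\gamma\le(1+\varepsilon)\|\cdot\|$. These inequalities pass to the objective functions. Apply Theorem 2 to $\gamma$. □

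For polygonal regions, Theorem 1 gives the following procedure.

**Essential Chord Algorithm for $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$:**

1. For $i=1,\dots,k$, construct $G_i$ and prune it to its core.
2. Intersect the essential chords of different directions to obtain $\mathcal D$.
3. **Output:** a point of $\mathcal D$ with the least value of $f_w$.

If $F$ has $P$ vertices, a plane sweep constructs $G_i$ in $O((M+P)\log(M+P))$ operations, and the pruning takes linear time. Steps 1 and 2 therefore need

$$O\big(\delta(M+P)\log(M+P)+\delta^2(M+N)^2\big)$$

operations, and they do not depend on the weights. The number of objective evaluations in Step 3 is bounded independently of $P$.

The unbounded feasible regions of [10] are covered as well. Intersect $F$ with a suitable large square $Q$, as in the proof of Lemma 2, and keep the component containing the facilities. This does not change the optimal locations.

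## 5 A lower bound for dominating sets

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For all $M\ge8$, $N\ge0$ and even $\delta\ge4$, there are a block norm with $\delta$ fundamental directions and a polygonal region with at most $N$ holes and $M$ existing facilities, for which every dominating set has at least $c\,\delta^2(M+N)^2$ points.*

**Proof:** We construct many functions on a square whose sets of minimizers are pairwise disjoint, and then realize these sets as sets of optimal locations in two ways. Weights may be zero, by the remark after (2).

*The functions.* Let $k=\delta/2$, $r=\lfloor k/2\rfloor$ and $r'=\lceil k/2\rceil$, and put

$$\gamma_\varepsilon(x,y)=\frac1r\sum_{s=1}^{r}|y-\varepsilon sx|+\frac1{r'}\sum_{s=1}^{r'}|x-\varepsilon sy| .$$

For $0<\varepsilon<1/k$ this is a block norm with $\delta$ fundamental directions, and $\gamma_0$ is the Manhattan norm.

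Fix an integer $n\ge1$, and let $\eta=1/(4nk)$. Let $Q=[0,n+1]^2$, with corners $C_1,\dots,C_4$. For $j=1,\dots,n$ define the *ports*

$$A^1_j=(0,j),\quad A^2_j=(n+1,\,j-\tfrac14),\quad A^3_j=(j,0),\quad A^4_j=(j-\tfrac14,\,n+1).$$

Put $t^1_j=t^3_j=\eta j^2$ and $t^2_j=t^4_j=0$, and define

$$h^a_\varepsilon(X)=\min_j\big(t^a_j+\gamma_\varepsilon(X-A^a_j)\big),\qquad a=1,\dots,4.$$

A *parameter vector* $(p,q,\beta,\beta')$ consists of $p,q\in\{1,\dots,n\}$, a multiple $\beta\in[0,1)$ of $3/r$, and a multiple $\beta'\in[0,1)$ of $3/r'$. There are at least $n^2rr'/9\ge n^2\delta^2/162$ parameter vectors.

On $Q$, the functions $\gamma_0(X-C_a)$ are the four functions $\pm x\pm y$, up to constants. For each parameter vector we can therefore choose $c_1,\dots,c_4\ge1$ such that, on $Q$,

$$\sum_a c_a\gamma_0(X-C_a)=\text{const}+(\beta-1-2\eta p)\,x+(\beta'-1-2\eta q)\,y .$$

Define

$$\Phi_\varepsilon(X)=h^1_\varepsilon(X)+\beta h^2_\varepsilon(X)+h^3_\varepsilon(X)+\beta'h^4_\varepsilon(X)+\sum_a c_a\gamma_\varepsilon(X-C_a).$$

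*Their minimizers.* With $B(y)=\min_j|y-j+\frac14|$ we have $\Phi_0(x,y)=\text{const}+g_{q,\beta}(y)+g_{p,\beta'}(x)$ on $Q$, where

$$g_{q,\beta}(y)=\min_j\big[\,|y-j|+\eta j^2+\beta B(y)-2\eta qy\,\big].$$

The function $B$ is $1$-Lipschitz, and $\beta+2\eta q\le1-\frac1k+\frac1{2k}<1$. Hence the $j$-th bracket is minimized only at $y=j$. Its value there is $\eta(j-q)^2-\eta q^2+\beta/4$, which is least only for $j=q$. The same argument applies to $g_{p,\beta'}$, so $(p,q)$ is the unique minimizer of $\Phi_0$ on $Q$. At this point, the minima defining $h^1_0,h^2_0$ are attained only by $j=q$, and those defining $h^3_0,h^4_0$ only by $j=p$.

As $\varepsilon\to0$, all functions involved converge uniformly on $Q$. So there is an open disc $V$ of radius less than $1/2$ about $(p,q)$ such that the following statements hold for all small $\varepsilon>0$.

- Every minimizer of $\Phi_\varepsilon$ on $Q$ lies in $V$.
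- Throughout $V$, the four minima are attained by the indices just named.
- Among the absolute values which then occur in $\Phi_\varepsilon$, only $|y-q-\varepsilon sx|$ and $|x-p-\varepsilon sy|$ can vanish on $V$.

Thus, on $V$,

$$\Phi_\varepsilon(x,y)=\frac1r\sum_{s=1}^r|y-q-\varepsilon sx|+\frac1{r'}\sum_{s=1}^{r'}|x-p-\varepsilon sy|+L_\varepsilon(x,y),$$

where $L_\varepsilon$ is affine with gradient $(\beta'-2\eta p,\ \beta-2\eta q)+O(\varepsilon)$.

Let $(x,y)$ be a minimizer, and let $\nu$ be the number of $s\in\{1,\dots,r\}$ with $y-q-\varepsilon sx>0$. Since $x>0$, at most one of these expressions is zero. The left derivative of $\Phi_\varepsilon$ with respect to $y$ is nonpositive and the right derivative is nonnegative. This gives

$$\Big|\beta-2\eta q+\frac{2\nu+1-r}{r}\Big|\le\frac1r+O(\varepsilon).$$

The minimizer determines $(p,q)$ as its nearest integer point, and hence it determines $\nu$. The admissible values of $\beta$ are $3/r$ apart, so for small $\varepsilon$ it also determines $\beta$, and likewise $\beta'$. There are finitely many parameter vectors. We can therefore fix $\varepsilon>0$ such that different parameter vectors have disjoint sets of minimizers. We use the norm $\gamma=\gamma_\varepsilon$.

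*First realization.* Let $n=\lfloor M/4\rfloor-1\ge M/11$ and $F=Q$. Place facilities at all corners and ports. Give $A^1_q,A^2_q,A^3_p,A^4_p$ the weights $1,\beta,1,\beta'$, the corners the weights $c_a$, and all other ports weight zero. Then $f_w+\eta(p^2+q^2)\ge\Phi_\varepsilon$ on $Q$, with equality on $V$. So $f_w$ and $\Phi_\varepsilon$ have the same minimizers.

*Second realization.* Let $n=\lfloor N/4\rfloor+1\ge N/4$. For each $a$, place a point $H^a$ outside $Q$, facing the side which contains the ports $A^a_j$. Join $H^a$ to each $A^a_j$ by a simple polygonal arc of $\gamma$-length $\Lambda+t^a_j$. The arcs are to meet $Q$ only at their ports, and each other only at a common endpoint $H^a$. For every large $\Lambda$ this is achieved by inserting zigzags into straight segments.

Let $F$ be the union of $Q$ and the arcs. It has $4(n-1)\le N$ bounded barriers. Place facilities at $H^1,\dots,H^4$ with weights $1,\beta,1,\beta'$, and at the corners with weights $c_a$. On $Q$ we have

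$$f_w=\Phi_\varepsilon+(2+\beta+\beta')\Lambda\le\Phi_\varepsilon+4\Lambda .$$

From $H^a$, the corners have distance at least $\Lambda$ and total weight at least $4$. The other three points $H^b$ have distance at least $2\Lambda$ and total weight at least $1$. So $f_w(H^a)\ge6\Lambda$. Fix $\Lambda$ so large that $f_w(H^a)>\max_Qf_w$ for all $a$ and all parameter vectors.

Along an arc, the distance to each facility is the minimum of two affine functions of $\gamma$-arc length, so $f_w$ is concave there, as in [9]. Every other point of the arc is thus worse than its port. Again, the optimal locations are exactly the minimizers of $\Phi_\varepsilon$ on $Q$.

*Counting.* In either realization, add facilities of weight zero in $Q$ until there are $M$. Every dominating set has at least $n^2\delta^2/162$ points, and one of the two choices of $n$ is at least $(M+N)/15$. In the second realization, Lemma 2 yields a polygonal region with at most $N$ holes for which the same lower bound holds. □

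## 6 Conclusion and future research

We have bounded the size of a dominating set for Weber problems with block norms in terms of $\delta$, $M$ and $N$ alone. For $M\ge8$ the bound has the optimal worst-case order. The set is explicit for polygonal regions, while for general closed regions Theorem 2 is an existence statement.

Hamacher and Klamroth [10] point out that their grid can be adapted to nonsymmetric polyhedral gauges. Theorem 2 has no such extension. In the following statement, distances are measured from the existing facilities to the new one. The opposite convention amounts to reflecting the gauge.

**Proposition 1** *For every nonsymmetric polyhedral gauge $\gamma$ there is a compact convex feasible region with two existing facilities which has no finite dominating set.*

**Proof:** For all but finitely many directions $u$, the gauge is linear near $u$ and near $-u$. Let $a$ and $b$ be the respective gradients. If they were always linearly dependent, the continuous function $\gamma(u)/\gamma(-u)$ would be locally constant outside finitely many directions, and hence constant. It would then equal its own reciprocal, so $\gamma$ would be symmetric. We can therefore fix $u$ with $a$ and $b$ independent.

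Let $Ex_1=-u$, $Ex_2=u$ and $g_w=w_1a+w_2b$. By convexity,

$$w_1\gamma(X+u)+w_2\gamma(X-u)\ \ge\ w_1\gamma(u)+w_2\gamma(-u)+\langle g_w,X\rangle .$$

Equality holds on a closed disc $\Delta$ about the origin whose radius $\rho>0$ does not depend on $w$. Put $F=\operatorname{conv}(\Delta\cup\{\pm u\})$. Since $F$ is convex, the left side is $f_w(X)$.

For $w=(\gamma(-u),\gamma(u))$, the vector $g_w$ is nonzero and orthogonal to $u$. For all nearby $w$, the only minimizer of $\langle g_w,\cdot\rangle$ on $F$ is therefore $-\rho g_w/\|g_w\|_2\in\Delta$. This point is also the only optimal location. As $a$ and $b$ are independent, these points fill a circular arc. □

Several questions remain open. The proof of Theorem 3 uses a specially chosen norm and nonconvex barriers, so smaller bounds may hold for regular polygonal norms or for convex barriers. The best constant in Theorem 2 is not determined here. It would also be of interest to know whether essential chords give shape-independent reductions for center problems and ordered median problems.
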